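\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newcommand{\MCM}{\mathcal{M}}
\newcommand{\MCV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof of the eigenvalue bounds for the block-preconditioned Morse-Ingard equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Morse-Ingard equations couple the temperature and pressure of a gas under time-harmonic forcing. Kirby and Coogan bounded the eigenvalues of the discrete system under exact block Jacobi and block Gauss-Seidel preconditioning, independently of the mesh size. Their proof assumes $H^2$ regularity and a sufficiently fine mesh, and it passes through G{\aa}rding's inequality and a duality argument. We replace these steps by reading off the imaginary parts of the two diagonal forms. The bounds then hold for every conforming Galerkin space on a bounded connected Lipschitz domain, provided that the viscous and thermal parameters are positive, the ratio of specific heats exceeds one, and the transmission condition is imposed on a part of the boundary with positive measure. Under the same assumptions, a constant $2\times2$ change of test functions makes the coupled form coercive. This keeps the eigenvalues away from zero and gives quasi-optimal $H^1$ error estimates with no condition on the mesh. The constants depend on the domain and the physical parameters.
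\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In a photoacoustic trace gas sensor, a modulated laser heats a gas sample and a quartz tuning fork registers the resulting pressure and temperature waves. The equations of Morse and Ingard~\cite{MI} describe both waves at once. Their discretization is a large non-Hermitian $2\times2$ block system, and one would like to precondition it by solving for each field separately.

Brennan and Kirby~\cite{BK} analyzed the equations in their original form. They proved coercivity, in the parameter regime of physical interest, and obtained eigenvalue bounds for block preconditioners that depend on the mesh. Kaderli \emph{et al}~\cite{Kaderli} combined the equations so that each contains a single Laplacian, and Safin \emph{et al}~\cite{Safin} developed solvers for a model with perfectly matched layers. For the combined equations, Kirby and Coogan~\cite[Theorems~4.1 and~4.2]{KC} proved that block Jacobi and block Gauss-Seidel preconditioning confine the spectrum to discs about $1$ with mesh-independent radii. The work in their proof lies in bounding the inverse of the pressure block, which they treat as an indefinite Helmholtz matrix. This takes solvability and $H^2$ regularity of the continuous problem, a G{\aa}rding inequality, the approximation property of the finite element spaces, and the duality argument of Schatz~\cite{Schatz} as presented in~\cite{BS}. It applies only below some mesh size $h_0$. We know of no other proof, and the later error analysis of Kirby, Wei and Kl\"ockner~\cite{KWK} follows the same route.

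In this paper, we show that none of these steps is needed. Viscosity gives the pressure form an imaginary part of one sign, and testing a discrete solution against itself then bounds the inverse in one line. The whole proof of the eigenvalue bounds consists of this observation (Lemma~\ref{lem:diag}) and two block matrix identities (Theorem~\ref{thm:main}). It uses only the assumptions on the domain and parameters listed at the start of Section~\ref{sec:MI}. In particular, it covers coarse meshes and domains with re-entrant corners, such as the exterior of a polygonal tuning fork, where $H^2$ regularity generally fails. A separate calculation of the same kind for the coupled system recovers the other two conclusions of~\cite{KC}, again without $h_0$: the spectrum stays away from zero, and the Galerkin method is quasi-optimal. Regularity is needed only for the $L^2$ error estimate.

The tools are known. That absorption makes a Helmholtz form coercive is used by Gander, Graham and Spence~\cite[Lemma~3.1]{GGS} and by Graham, Spence and Vainikko~\cite[Lemma~2.4]{GSV}, and Lemma~\ref{lem:diag} is an instance of their idea. The block algebra is that of~\cite{KC} in matrix form. Obtaining coercivity by transforming the test function is the T-coercivity method; see Ciarlet~\cite{Ciarlet}. Since recombining two equations amounts to such a transformation, the coercivity result of~\cite{BK} is the closest precedent for our treatment of the coupled system. What we add is the observation that the viscous term makes the Helmholtz theory unnecessary, together with the identity~\eqref{eq:identity}, which works for every ratio of the viscous and thermal parameters.

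Section~\ref{sec:MI} fixes the problem and the assumptions. Section~\ref{sec:fea} estimates first the diagonal forms and then the coupled form, and Section~\ref{sec:bp} proves the eigenvalue bounds. A reader interested only in the main theorem may skip Subsection~\ref{sec:system}. In Section~\ref{sec:num} we evaluate the radii for sensor parameters.

\section{The equations and their finite element discretization}
\label{sec:MI}

Throughout, $\Omega\subset\mathbb{R}^d$ is a bounded connected Lipschitz domain, and $\Gamma_a\subset\partial\Omega$ has positive surface measure. The ratio of specific heats satisfies $\gamma>1$, and the thermal and viscous parameters $\MCM$ and $\Lambda$ are positive. With
\[
\delta=\tfrac{\gamma-1}{\gamma},\qquad \sigma_1=i\delta,\qquad \sigma_2=\gamma\left(1-\tfrac{\Lambda}{\MCM}\right),
\]
the nondimensional temperature $T$ and pressure $P$ due to a source $S$ satisfy
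\begin{equation}
\label{eq:PDE}
\begin{split}
-\MCM\Delta T-iT+\sigma_1P&=-S,\\
\sigma_2T-(1-i\gamma\Lambda)\Delta P-kP&=i\gamma\tfrac{\Lambda}{\MCM}S.
\end{split}
\end{equation}
We impose the transmission condition $\partial_nP=i\sqrt{\gamma}P$ on $\Gamma_a$. Elsewhere on the boundary $\partial_nP=0$, and $\partial_nT=0$ on all of $\partial\Omega$.

The coefficient $k$ is printed as $k_-=\sigma_2-\Lambda/\MCM$ in~\cite{KC} and as $k_+=\sigma_2+\Lambda/\MCM$ in~\cite{KWK}. Carrying out the elimination described in~\cite{KC} gives $k_+$. We allow $k$ to be any real number, which covers both versions.

Functions are complex-valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with the conjugate on the second argument, and $\langle\cdot,\cdot\rangle_{\Gamma_a}$ and $\|\cdot\|_{\Gamma_a}$ for those of $L^2(\Gamma_a)$. Squared norms of pairs are summed over the components. The diagonal forms of~\eqref{eq:PDE} are
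\begin{align*}
a_T(T,v)&=\MCM(\nabla T,\nabla v)-i(T,v),\\
a_P(P,w)&=(1-i\gamma\Lambda)\left[(\nabla P,\nabla w)-i\sqrt{\gamma}\langle P,w\rangle_{\Gamma_a}\right]-k(P,w).
\end{align*}
For $U=(T,P)$ and $V=(v,w)$ in $(H^1)^2$, the coupled form is
\begin{equation}
\label{eq:a}
a(U,V)=a_T(T,v)+\sigma_1(P,v)+\sigma_2(T,w)+a_P(P,w).
\end{equation}
By the trace theorem, there is a constant $C_1$ such that the moduli of these four terms sum to at most $C_1\|U\|_{H^1}\|V\|_{H^1}$. Given a bounded antilinear functional $F$, the weak problem is to find $U\in(H^1)^2$ with
\begin{equation}
\label{eq:weak}
a(U,V)=F(V),\qquad V\in(H^1)^2.
\end{equation}

Let $\MCV_h$ be any subspace of $H^1$ of finite dimension $N\geq1$, for example a conforming finite element space of any degree on any mesh. The Galerkin problem is to find $U_h\in\MCV_h^2$ with
\begin{equation}
\label{eq:disc}
a(U_h,V)=F(V),\qquad V\in\MCV_h^2.
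\end{equation}

We will use Friedrichs' inequality~\cite[Chapter~1]{Necas}: for $\Omega$ and $\Gamma_a$ as above, there is a constant $C_F$ such that
\begin{equation}
\label{eq:friedrichs}
\|u\|_{H^1}^2\leq C_F\left(\|\nabla u\|^2+\|u\|_{\Gamma_a}^2\right),\qquad u\in H^1.
\end{equation}

\section{Finite element analysis}
\label{sec:fea}

\subsection{The Helmholtz-type forms}

Fix a basis $\{\psi_\imath\}$ of $\MCV_h$, and let $M$, $H_T$ and $H_P$ be the matrices whose $(\imath,\jmath)$ entries are $(\psi_\jmath,\psi_\imath)$, $a_T(\psi_\jmath,\psi_\imath)$ and $a_P(\psi_\jmath,\psi_\imath)$. If $u\in\MCV_h$ has coefficient vector $\mathrm{u}$, we set $\|\mathrm{u}\|_M=(\mathrm{u}^*M\mathrm{u})^{1/2}=\|u\|$. The induced matrix norm is also written $\|\cdot\|_M$.

Because $\MCM$ and $k$ are real, the definitions and~\eqref{eq:friedrichs} give, for every $u\in H^1$,
\begin{equation}
\label{eq:im}
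\begin{split}
-\Im\,a_T(u,u)&=\|u\|^2,\\
-\Im\,a_P(u,u)&=\gamma\Lambda\|\nabla u\|^2+\sqrt{\gamma}\|u\|_{\Gamma_a}^2\geq\beta\|u\|_{H^1}^2,
\end{split}
\end{equation}
where $\beta=\min\{\gamma\Lambda,\sqrt{\gamma}\}/C_F$. The term $-k\|u\|^2$, which can make the real part indefinite, does not appear.

\begin{lemma}
\label{lem:diag}
For every $\MCV_h$, the matrices $H_T$ and $H_P$ are invertible, and
\[
\|H_T^{-1}M\|_M\leq1,\qquad \|H_P^{-1}M\|_M\leq\beta^{-1}.
\]
\end{lemma}

\begin{proof}
Suppose that $H_P\mathrm{u}=M\mathrm{f}$. Multiplying by $\mathrm{u}^*$ gives $a_P(u,u)=(f,u)$, so $\beta\|u\|^2\leq\|f\|\|u\|$ by~\eqref{eq:im}. The case $f=0$ shows that $H_P$ is invertible, and the general case is the bound. For $H_T$, replace $\beta$ by $1$.
\end{proof}

\subsection{The coupled system}
\label{sec:system}

In the coupled form, the cross terms $(P,T)$ and $(T,P)$ have no sign. We remove them by choosing a different test function. Put
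\[
q=\delta\sigma_2,\qquad \nu=\Lambda+(\gamma-1)\MCM,\qquad\text{so that}\quad q\MCM=\nu-\gamma\Lambda.
\]
Given $U=(T,P)$, let $\theta=T/\delta$ and $s=\theta-P$. (Physically, $s$ is proportional to the entropy perturbation.) Then~\eqref{eq:a} reads
\begin{equation}
\label{eq:a2}
a(U,V)=\delta\left[\MCM(\nabla\theta,\nabla v)-i(s,v)\right]+q(s+P,w)+a_P(P,w).
\end{equation}
Define $ZU=\left(\tfrac{i}{\delta\MCM}z,\,P\right)$, where
\begin{equation}
\label{eq:z}
z=q\MCM P+(\nu+\gamma\Lambda-i\Lambda)s=(\nu-\gamma\Lambda)\theta+(2\gamma\Lambda-i\Lambda)s.
\end{equation}
The map $Z$ is multiplication by a constant triangular $2\times2$ matrix with nonzero diagonal entries. Hence it is a bijection of $(H^1)^2$ and also of $\MCV_h^2$. If $C_Z$ is the spectral norm of this matrix, then $\|ZU\|_{H^1}\leq C_Z\|U\|_{H^1}$.

Take $V=ZU$ in~\eqref{eq:a2}. The first bracket contributes $-i(\nabla\theta,\nabla z)-\MCM^{-1}(s,z)$. By the first expression for $z$, the two terms in $(s,P)$ cancel, which leaves
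\begin{equation}
\label{eq:aZ}
a(U,ZU)=-i(\nabla\theta,\nabla z)-\tfrac{\nu+\gamma\Lambda+i\Lambda}{\MCM}\|s\|^2+q\|P\|^2+a_P(P,P).
\end{equation}
Write $g=(\nabla\theta,\nabla s)$. The second expression for $z$ and the relation $P=\theta-s$ give
\begin{align*}
\Re(\nabla\theta,\nabla z)&=(\nu-\gamma\Lambda)\|\nabla\theta\|^2+2\gamma\Lambda\,\Re g-\Lambda\,\Im g,\\
\gamma\Lambda\|\nabla P\|^2&=\gamma\Lambda\|\nabla\theta\|^2-2\gamma\Lambda\,\Re g+\gamma\Lambda\|\nabla s\|^2.
\end{align*}
Taking the imaginary part of~\eqref{eq:aZ} and using~\eqref{eq:im}, we arrive at
\begin{equation}
\label{eq:identity}
-\Im\,a(U,ZU)=\nu\|\nabla\theta\|^2+\gamma\Lambda\|\nabla s\|^2-\Lambda\,\Im g+\tfrac{\Lambda}{\MCM}\|s\|^2+\sqrt{\gamma}\|P\|_{\Gamma_a}^2.
\end{equation}

\begin{proposition}
\label{prop:coercive}
With $\alpha=\tfrac13\min\left\{\tfrac{\Lambda}{4},\tfrac{\Lambda}{\MCM},\tfrac{\Lambda}{8C_F},\tfrac{\sqrt{\gamma}}{C_F}\right\}$, every $U\in(H^1)^2$ satisfies
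\[
-\Im\,a(U,ZU)\geq\alpha\|U\|_{H^1}^2.
\]
\end{proposition}

\begin{proof}
Let $X=\|\nabla\theta\|^2+\|\nabla s\|^2$, so that $|g|\leq X/2$ and $\|\nabla P\|^2\leq2X$. Both $\nu$ and $\gamma\Lambda$ exceed $\Lambda$. The first three terms on the right of~\eqref{eq:identity} therefore sum to at least
\[
\tfrac{\Lambda}{2}X\geq\tfrac{\Lambda}{4}\|\nabla s\|^2+\tfrac{\Lambda}{8}\|\nabla P\|^2.
\]
Applying~\eqref{eq:friedrichs} to $P$, we see that the whole right side is at least $3\alpha(\|s\|_{H^1}^2+\|P\|_{H^1}^2)$. Since $T=\delta(s+P)$ and $0<\delta<1$, this is at least $\alpha\|U\|_{H^1}^2$.
\end{proof}

The error estimates of~\cite[Theorem~3.1]{KC} now follow from the usual arguments for coercive problems~\cite{BS}. Solvability, which is assumed in~\cite{KC}, becomes part of the conclusion.

\begin{theorem}
\label{thm:fem}
Under the assumptions of Section~\ref{sec:MI}, problems~\eqref{eq:weak} and~\eqref{eq:disc} have unique solutions for every $F$ and every $\MCV_h$, and
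\[
\|U-U_h\|_{H^1}\leq\tfrac{C_1C_Z}{\alpha}\inf_{V\in\MCV_h^2}\|U-V\|_{H^1}.
\]
Suppose in addition that $\inf_{v\in\MCV_h}\|u-v\|_{H^1}\leq C_Ah|u|_{H^2}$ for all $u\in H^2$, and that the adjoint problem has $H^2$ regularity: for each $E\in(L^2)^2$, the solution $\Phi$ of $a(V,\Phi)=(V,E)$, $V\in(H^1)^2$, satisfies $\|\Phi\|_{H^2}\leq C_R\|E\|$. Then
\[
\|U-U_h\|\leq C_1C_AC_Rh\|U-U_h\|_{H^1}.
\]
\end{theorem}

\begin{proof}
The form $(U,W)\mapsto i\,a(U,ZW)$ is bounded, and its real part is coercive by Proposition~\ref{prop:coercive}. Since $Z$ is a bijection of the test spaces, the Lax-Milgram lemma gives unique solvability of~\eqref{eq:weak}, of its adjoint, and of~\eqref{eq:disc}.

Let $E=U-U_h$ and $V\in\MCV_h^2$. As $Z(V-U_h)\in\MCV_h^2$, Galerkin orthogonality yields
\[
\alpha\|E\|_{H^1}^2\leq|a(E,ZE)|=|a(E,Z(U-V))|\leq C_1C_Z\|E\|_{H^1}\|U-V\|_{H^1}.
\]
For the second estimate, let $\Phi$ be the adjoint solution with data $E$, and let $\Phi_h$ be its best $H^1$ approximation in $\MCV_h^2$. Then
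\[
\|E\|^2=a(E,\Phi-\Phi_h)\leq C_1\|E\|_{H^1}C_AhC_R\|E\|.\qedhere
\]
\end{proof}

It is enough to assume regularity for the direct problem. Suppose that $\|U\|_{H^2}\leq C\|F\|$ for all data $F\in(L^2)^2$, and let $\Phi=(\phi,\psi)$ be as in the theorem. The adjoint solution operator has the same $L^2$ norm as the direct one, so $\|\Phi\|\leq C\|E\|$. The diagonal forms are complex symmetric, so $\overline{\Phi}$ solves~\eqref{eq:weak} with data $\overline{E}+(\sigma_1-\sigma_2)(\overline{\psi},-\overline{\phi})$. Thus we may take $C_R=C(1+|\sigma_1-\sigma_2|C)$.

\section{The block preconditioners and their analysis}
\label{sec:bp}

\subsection{Block structure}

With the temperature unknowns listed first, the matrix of~\eqref{eq:disc} and its block Jacobi and block Gauss-Seidel preconditioners are
\[
A=\begin{bmatrix}H_T&\sigma_1M\\ \sigma_2M&H_P\end{bmatrix},\qquad
\Pi_J=\begin{bmatrix}H_T&0\\0&H_P\end{bmatrix},\qquad
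\Pi_{GS}=\begin{bmatrix}H_T&0\\ \sigma_2M&H_P\end{bmatrix}.
\]
Lemma~\ref{lem:diag} shows that both preconditioners are invertible. Setting $B_1=\sigma_1H_T^{-1}M$ and $B_2=\sigma_2H_P^{-1}M$, we find by multiplying out that
\begin{equation}
\label{eq:blocks}
\Pi_J^{-1}A=\begin{bmatrix}I&B_1\\B_2&I\end{bmatrix},\qquad
\Pi_{GS}^{-1}A=\begin{bmatrix}I&B_1\\0&I-B_2B_1\end{bmatrix}.
\end{equation}

\subsection{Eigenvalue bounds}

As in~\cite{KC}, let $C_T$ and $C_P$ be any upper bounds for $\|H_T^{-1}M\|_M$ and $\|H_P^{-1}M\|_M$, and put
\begin{equation}
\label{eq:rho}
\rho=C_TC_P|\sigma_1\sigma_2|=C_TC_P(\gamma-1)\left|1-\tfrac{\Lambda}{\MCM}\right|.
\end{equation}
The absolute value is missing in~\cite{KC}. It is needed, since $\Lambda>\MCM$ for the sensors considered there.

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:MI}, the following hold for every $\MCV_h$.
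\begin{enumerate}
\item[(i)] Every eigenvalue $\lambda$ of $\Pi_J^{-1}A$ satisfies $|\lambda-1|\leq\sqrt{\rho}$.
\item[(ii)] The matrix $\Pi_{GS}^{-1}A$ has the eigenvalue $1$ with $N$ independent eigenvectors. Its remaining $N$ eigenvalues satisfy $|\lambda-1|\leq\rho$, and they differ from $1$ if $\Lambda\neq\MCM$.
\item[(iii)] One may take $C_T=1$ and $C_P=\beta^{-1}$, and then $\rho$ does not depend on $\MCV_h$.
\end{enumerate}
\end{theorem}

\begin{proof}
The products $B_1B_2$ and $B_2B_1$ have $M$-norm at most $\rho$, so their eigenvalues have modulus at most $\rho$. By~\eqref{eq:blocks},
\[
(\Pi_J^{-1}A-I)^2=\operatorname{diag}(B_1B_2,\,B_2B_1),
\]
which proves (i). The matrix $\Pi_{GS}^{-1}A$ fixes every vector $(\mathrm{T},0)$, and its remaining eigenvalues are those of $I-B_2B_1$. If $\Lambda\neq\MCM$, then $\sigma_2\neq0$ and $B_2B_1$ is invertible. This proves (ii), and (iii) is Lemma~\ref{lem:diag}.
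\end{proof}

These are Theorems~4.1 and~4.2 of~\cite{KC}, with the same radii and without the hypotheses on regularity and mesh size. The discs may contain the origin. The discussion that follows those theorems excludes eigenvalues near zero on fine meshes, and Proposition~\ref{prop:coercive} does so on all meshes.

\begin{proposition}
\label{prop:zero}
Under the assumptions of Section~\ref{sec:MI}, every eigenvalue $\lambda$ of $\Pi_J^{-1}A$ or $\Pi_{GS}^{-1}A$ satisfies $|\lambda|\geq\alpha/(C_1C_Z)$.
\end{proposition}

\begin{proof}
Each preconditioner is the matrix of a form $a_\Pi$ made of some of the terms in~\eqref{eq:a}, so $a_\Pi$ is bounded with constant $C_1$. An eigenvector corresponds to a nonzero $U\in\MCV_h^2$ with $a(U,V)=\lambda a_\Pi(U,V)$ for all $V\in\MCV_h^2$. The choice $V=ZU$ gives $\alpha\|U\|_{H^1}^2\leq|\lambda|C_1C_Z\|U\|_{H^1}^2$.
\end{proof}

\section{Numerical values of the bounds}
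\label{sec:num}

When $k\neq0$, even Friedrichs' inequality can be dropped from the proof of Theorem~\ref{thm:main}, and the radius becomes explicit. Write $\varepsilon=\gamma\Lambda$, so that
\[
(1+i\varepsilon)a_P(u,u)=(1+\varepsilon^2)\left(\|\nabla u\|^2-i\sqrt{\gamma}\|u\|_{\Gamma_a}^2\right)-k(1+i\varepsilon)\|u\|^2.
\]
If $k<0$, the real part is at least $|k|\|u\|^2$. If $k>0$, the imaginary part is at most $-k\varepsilon\|u\|^2$. The proof of Lemma~\ref{lem:diag} therefore allows
\[
C_P=\frac{\sqrt{1+\varepsilon^2}}{|k|}\quad(k<0),\qquad
C_P=\frac{\sqrt{1+\varepsilon^2}}{k\varepsilon}\quad(k>0),
\]
whatever the domain and the mesh.

The QEPAS parameters in~\cite[Table~1]{KC} are $\gamma=7/5$, $\MCM=6.003\times10^{-5}$ and $\Lambda=9.084\times10^{-5}$. For the coefficient printed there, $k_-\approx-2.232$, we obtain $\rho<0.093$. The Gauss-Seidel eigenvalues then lie within $0.093$ of $1$, and the Jacobi eigenvalues within $0.31$.

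For $k_+\approx0.795$ we obtain only $\rho\approx2\times10^3$, because this estimate relies on the weak viscous damping alone. Nothing is lost relative to~\cite{KC}, since~\eqref{eq:rho} accepts any valid $C_P$, and the bound used there is also easy to recover in form. Suppose that the approximation property of Theorem~\ref{thm:fem} holds and that the solution of $a_P(u,\cdot)=(f,\cdot)$ on $H^1$ always satisfies $\|u\|_{H^2}\leq C_R'\|f\|$. By~\eqref{eq:im} and Galerkin orthogonality, its discrete counterpart satisfies $\|u-u_h\|_{H^1}\leq C_1\beta^{-1}C_AhC_R'\|f\|$. Hence $C_P=C_R'(1+C_1C_Ah/\beta)$ is admissible, and this tends to $C_R'$ as $h\to0$.

\section{Conclusions}

The mesh-independent eigenvalue bounds of Kirby and Coogan follow from the signs of the imaginary parts of the two diagonal forms. With one constant change of test functions, the same idea gives solvability, quasi-optimality and a lower bound on the preconditioned spectrum for every conforming discretization.

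The argument uses $\Lambda>0$ in an essential way, and the constants $\alpha$ and $\beta$ are not uniform as $\Lambda\to0$. We have treated exact solves with the diagonal blocks and the local transmission condition only. It would be natural to look for an analogue of~\eqref{eq:identity} under the nonlocal boundary conditions of~\cite{KWK}.

\begin{thebibliography}{99}

\bibitem{MI}
P.~M. Morse, K.~U. Ingard, Theoretical Acoustics, McGraw-Hill, New York, 1968.

\bibitem{BK}
B.~Brennan, R.~C. Kirby, Finite element approximation and preconditioners for a coupled thermal-acoustic model, Comput. Math. Appl. 70 (2015).

\bibitem{Kaderli}
J.~Kaderli, J.~Zweck, A.~Safin, S.~E. Minkoff, An analytic solution to the coupled pressure-temperature equations for modeling of photoacoustic trace gas sensors, J. Engrg. Math. 103 (2017).

\bibitem{Safin}
A.~Safin, S.~Minkoff, J.~Zweck, A preconditioned finite element solution of the coupled pressure-temperature equations used to model trace gas sensors, SIAM J. Sci. Comput. 40 (2018).

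\bibitem{KC}
R.~C. Kirby, P.~Coogan, Optimal-order preconditioners for the Morse-Ingard equations, arXiv:1911.10247 (2019).

\bibitem{Schatz}
A.~H. Schatz, An observation concerning Ritz-Galerkin methods with indefinite bilinear forms, Math. Comp. 28 (1974) 959--962.

\bibitem{BS}
S.~C. Brenner, L.~R. Scott, The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, New York, 2008.

\bibitem{KWK}
R.~C. Kirby, X.~Wei, A.~Kl\"ockner, Exact domain truncation for the Morse-Ingard equations, arXiv:2210.13765 (2022).

\bibitem{GGS}
M.~J. Gander, I.~G. Graham, E.~A. Spence, Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?, Numer. Math. 131 (2015) 567--614.

\bibitem{GSV}
I.~G. Graham, E.~A. Spence, E.~Vainikko, Domain decomposition preconditioning for high-frequency Helmholtz problems with absorption, Math. Comp. 86 (2017); arXiv:1507.02097.

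\bibitem{Ciarlet}
P.~Ciarlet, Jr., T-coercivity: Application to the discretization of Helmholtz-like problems, Comput. Math. Appl. 64 (2012) 22--34.

\bibitem{Necas}
J.~Ne\v{c}as, Direct Methods in the Theory of Elliptic Equations, Springer, Heidelberg, 2012.

\end{thebibliography}

\end{document}
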